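# ARBITRARY WEAK VIEWS ADD UP: A UNIVERSAL LAW FOR JOINT COMMUNITY DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study community detection from several conditionally independent observations, or views, of the same hidden labels. Additive recovery thresholds are known for particular combinations, including a sparse graph paired with a sparse item–feature relation. Each was proved by a calculation tied to its model. We show that addition needs no model. To every exchangeable view we attach a susceptibility $\chi$, essentially the sum of squared posterior correlations with one item, and a strength $\Lambda=1-1/\chi$. For two symmetric communities, weak recovery is possible whenever $\sum_l\Lambda_l>1$. The views may be sparse or dense, contain short cycles, and have arbitrarily dependent internal noise. A single polynomial-time algorithm combines them, reading one matrix of pair predictions per view. If each view separately satisfies an overlap bound, recovery is impossible for $\sum_l\Lambda_l<1$. We verify this bound for broad classes of views and show that it cannot be dropped. For any finite number of communities, the recovery theorem extends to calibrated predictions, with strengths replaced by operators. The proof expands alternating self-avoiding paths over independent random relabelings and bounds the resulting dependencies through operator norms.

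## 1 INTRODUCTION

The goal of community detection is to recover hidden groups from noisy evidence about which items belong together. In the sparse two-community stochastic block model (SBM), this is possible exactly above the Kesten–Stigum threshold (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2015; 2018). Both the threshold and its proofs rest on the independent edges and tree-like neighborhoods of that model.

Evidence often comes from several sources, and several analyses have found that their contributions add. Lu & Sen (2023) proved this for a graph with Gaussian covariates, and Gong et al. (2026) for covariates with several graphs on perturbed labels. Our starting point is the result of Anonymous (2027) for the joint stochastic block model (JSBM) of Zhou et al. (2020). There, a graph and an item–feature relation permit recovery exactly when $d_As_A^2+d_F^2s_F^4/\gamma>1$. The summands differ from one model to the next, and every new combination has needed a new proof. This suggests a broader question: *does every source have a strength, determined by that source alone, such that any independent sources permit recovery once their strengths sum to more than one?*

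We answer yes. Let $\sigma$ be uniform on $\{\pm1\}^n$. A **view** is a sequence of channels $\sigma\mapsto Y$ that is exchangeable: permutations of the items act on the output space, and permuting $\sigma$ permutes $Y$ in law. Any channel becomes a view if its inputs are assigned to the items by a uniformly random, observed bijection. We observe a fixed number of views $Y_1,\dots,Y_L$, independent given $\sigma$.

For one view, put $\Gamma_{ij}=\mathbb E[\sigma_i\sigma_j\mid Y]$. Up to a regularization made precise in Section 2, its susceptibility and strength are

$$\chi=\lim_n\sum_{j=1}^n\mathbb E\,\Gamma_{1j}^2,\qquad \Lambda=1-\frac1\chi. \tag{1}$$

Recovery is possible above the boundary

$$\boxed{\ \sum_{l=1}^L\Big(1-\frac1{\chi_l}\Big)=1.\ } \tag{2}$$

A subcritical SBM has $\chi=\sum_{t\ge0}(d_As_A^2)^t$, so its strength is $d_As_A^2$. A subcritical item–feature relation has strength $d_F^2s_F^4/\gamma$. The JSBM boundary is therefore an instance of (2).

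**Key mechanism.** Given the labels, each view can be shuffled inside the communities, independently of the others. Along a path that never uses the same view twice in a row, this shuffling acts as a substitute for independent edges. Only a first and a second moment of each view survive in the growth rates.

**Contributions.**

1. **A universal addition law.** Arbitrary views with total strength above one permit weak recovery. Fusion takes polynomial time given their pair predictions (Theorem 1).
2. **A converse checked one view at a time.** The boundary (2) is sharp for all combinations of *exact* views (Theorem 1). This class is closed under label noise, and it contains every view with a regular overlap expansion once enough label noise is added (Theorem 5).
3. **Any finite number of communities.** An operator version of the recovery theorem holds for arbitrary class proportions (Theorem 2).

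## 2 UNIVERSAL TRANSITION AND SIGNAL GEOMETRY

For an estimator $x\in[-1,1]^n$, let $\mathrm{ov}(x,\sigma)=|\langle x,\sigma\rangle|/n$. As in Anonymous (2027), weak recovery means $\liminf_n\mathbb E\,\mathrm{ov}(x,\sigma)>0$.

**Strength.** A *score* for a view is a symmetric $n\times n$ matrix $B=B(Y)$ with zero diagonal. It must be permutation-equivariant and have operator norm bounded uniformly in $n$ and $Y$. Its *gain* is the supremum of those $g$ for which

$$\mathbb E\big[\,2\sigma^\top B\sigma-\|B\|_F^2\ \big|\ \sigma\,\big]\ge gn\quad\text{with probability tending to one.} \tag{3}$$

The bracket is the reduction in squared error when $B$ predicts the off-diagonal entries of $\sigma\sigma^\top$. Define

$$\chi=1+\sup_B\mathrm{gain}(B)\in[1,\infty],\qquad\Lambda=1-1/\chi.$$

The unconditional mean of the bracket is $\mathbb E\|\Gamma-\mathrm{Id}\|_F^2-\mathbb E\|B-(\Gamma-\mathrm{Id})\|_F^2$. Hence $\chi$ agrees with (1) whenever $\Gamma$ has bounded norm and, for $B=\Gamma-\mathrm{Id}$, the left side of (3) divided by $n$ converges in probability to a constant. The norm bound discards correlation carried by a vanishing fraction of the items. The conditioning prevents two views from being useful only on disjoint sets of class sizes.

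**Exact views.** Let $\sigma,\sigma'$ be independent posterior samples given $Y$, and put $R=\langle\sigma,\sigma'\rangle/n$. With no observation, $R$ has rate function

$$\Psi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$

For $s\in[0,1)$, call a view *$s$-tame* if there are permutation-invariant weights $w(\sigma,Y)\in[0,1]$ with $\mathbb Ew\to1$ such that, uniformly in $x$,

$$\mathbb E\big[w(\sigma,Y)\,w(\sigma',Y)\,\mathbf 1\{R=x\}\big]\le\exp\{-(1-s)\,n\Psi(x)+o(n)\}. \tag{4}$$

Call it *exact* if $\Lambda<1$ and it is $\Lambda$-tame. Informally, the overlap then has tails no heavier than an average of $n/\chi$ independent signs.

**Theorem 1 (Universal addition law).** *Let $Y_1,\dots,Y_L$ be conditionally independent views with strengths $\Lambda_1,\dots,\Lambda_L$.*

1. *If $Y_l$ is $s_l$-tame and $\sum_ls_l<1$, then $\mathbb E\,\mathrm{ov}(x,\sigma)\to0$ for every estimator. In particular this holds for exact views with $\sum_l\Lambda_l<1$.*
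2. *If $\sum_l\Lambda_l>1$, weak recovery is possible, with no further assumption on the views. Given scores whose gains exceed numbers $g_l>0$ with $\sum_l g_l/(1+g_l)>1$, it is achieved by a randomized polynomial-time algorithm that reads only the scores.*

**Optimality.** Sparse graphs are exact views of every strength in $(0,1)$. So no larger open region of strengths guarantees recovery.

Part 1 does need a hypothesis. Let each of two views report the products of $\sigma$ over $\lfloor0.6n\rfloor$ independent uniformly random even subsets. Each has $\Gamma=\mathrm{Id}$ except with exponentially small probability, so each has strength zero. Together they determine $\pm\sigma$ by linear algebra, with high probability.

**More communities.** Now let the labels be i.i.d. from a distribution $\pi$ of full support on $\{1,\dots,q\}$. Put $r=q-1$. Choose $\xi:\{1,\dots,q\}\to\mathbb R^r$ with mean zero and identity covariance, and write $\xi_i=\xi(\sigma_i)$ and $V_a=\{i:\sigma_i=a\}$. Weak recovery now means

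$$\liminf_n\ n^{-1}\,\mathbb E\max_a|\langle x,\mathbf 1_{V_a}-\pi_a\mathbf 1\rangle|>0.$$

A score is a symmetric equivariant matrix of $r\times r$ blocks $B_{ij}$, with $B_{ii}=0$ and bounded operator norm. It is *calibrated with operator* $\Phi$ if, for every symmetric $r\times r$ matrix $Z$ and every class $a$,

$$\frac1n\sum_{i,j}B_{ij}Z\xi_j\xi_i^\top\to\Phi(Z),\qquad\frac1{|V_a|}\sum_{i\in V_a}\sum_jB_{ij}ZB_{ij}^\top\to\Phi(Z) \tag{5}$$

in probability. This is a law of large numbers. For $B_{ij}=\mathbb E[\xi_i\xi_j^\top\mid Y]$, the two kinds of summand have equal means whenever $Y$ is independent of each single label. By the second limit, $\Phi$ is self-adjoint on symmetric matrices.

**Theorem 2 (Operator addition law).** *Suppose conditionally independent views have calibrated scores with operators $\Phi_l$. Define $(\mathcal TZ)_l=\Phi_l(\sum_{l'\ne l}Z_{l'})$ on $L$-tuples of symmetric matrices. If $\mathcal T$ has spectral radius above one, a randomized polynomial-time algorithm achieves weak recovery from the scores. This holds in particular if each $\mathrm{Id}+\Phi_l$ is positive definite and*

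$$\lambda_{\max}\Big(\sum_l\boldsymbol\Lambda_l\Big)>1,\qquad\boldsymbol\Lambda_l=\mathrm{Id}-(\mathrm{Id}+\Phi_l)^{-1}.$$

**Algorithm inputs and complexity.** The algorithm receives the scores, a bound on their norms, and lower bounds on their gains or the operators $\Phi_l$. It uses no likelihoods. Its polynomial exponent grows as the boundary is approached. Computing a good score is a separate problem that involves one view only. Section 6 solves it efficiently in several examples.

## 3 RELATED WORK

**Additive thresholds.** The contextual SBM threshold was predicted by Deshpande et al. (2018) and proved at fixed degree by Lu & Sen (2023). Later results cover correlated spiked matrices (Li, 2025), contextual multi-layer graphs (Gong et al., 2026), non-uniform hypergraphs (Fernandez et al., 2026), and the JSBM (Anonymous, 2027). All work with specified observations that are independent given latent variables. Theorem 1(2) assumes nothing about the law inside a view. Gong et al. (2026) leave multiple or unbalanced communities open, and Theorem 2 gives a recovery criterion for such labels.

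**General algorithms.** Abbe & Sandon (2018) reach the Kesten–Stigum threshold in general block models. Liu et al. (2021) reach it in sparse random factor graphs, the most general comparable result we know. Both settings are locally tree-like. We follow Hopkins & Steurer (2017) and Anonymous (2027) in using second moments of self-avoiding paths, evaluated by color coding (Alon et al., 1995). The inclusion–exclusion form of color coding is also known (Amini et al., 2012).

**Structured priors and iterative decoding.** Aubin et al. (2019) combine a structured prior with one Gaussian spiked matrix and build a spectral method from the prior covariance. Duranthon & Zdeborová (2023) predict the threshold for a perceptron prior with a sparse graph. For two views, (2) reads $(\chi_1-1)(\chi_2-1)=1$. It then resembles the slope condition in extrinsic-information charts for turbo decoding (ten Brink, 2001). Those charts track a decoder that starts with information about individual bits, and we have no such start.

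**Proof tools.** Independent permutation-invariant matrices are asymptotically free over the diagonal (Au et al., 2021). That result concerns products of fixed length. We need logarithmic length and enough accuracy to isolate a low-rank signal. Our main external tool is the graph-sum bound of Mingo & Speicher (2012). The converse is a conditional second-moment argument in the style of Banks et al. (2016) and Perry et al. (2018), arranged so that its hypothesis concerns each view separately.

## 4 FROM PAIRWISE SCORES TO GLOBAL RECOVERY

Both recovery theorems follow from one statement about deterministic matrices under random relabeling.

### 4.1 The transfer operators

Fix a partition $V_1,\dots,V_q$ of $[n]$ with $p_a=|V_a|/n\ge p_*$, and let $\sigma_y$ be the class of $y$. Let $M_1,\dots,M_L$ be symmetric matrices with $r\times r$ blocks $M_l(x,y)$. Define a signal operator on arrays of vectors $f_l(a)\in\mathbb R^r$, and a noise operator on arrays of symmetric matrices $F_l(a)$:

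$$
\begin{aligned}
(\mathcal Af)_l(a)&=\frac1{|V_a|}\sum_{x\in V_a}\sum_y\sum_{l'\ne l}M_l(x,y)\,f_{l'}(\sigma_y),\\
(\mathcal NF)_l(a)&=\frac1{|V_a|}\sum_{x\in V_a}\sum_y\sum_{l'\ne l}M_l(x,y)\,F_{l'}(\sigma_y)\,M_l(x,y)^\top.
\end{aligned} \tag{6}
$$

Write $\mathbf I$ for the array of identity matrices and $\rho(\cdot)$ for spectral radius.

**Proposition 3 (Fusion under relabeling).** *Fix integers $L\ge2$ and $q,r,t_0\ge1$, and positive constants $K,p_*,\rho_0,\nu$ with $\nu<\rho_0^2$. Assume:*

- *(H1) $M_l(x,x)=0$, $\|M_l\|\le K$, and $\|M_l(\mathbf 1\otimes v)\|\le K\|v\|$ for $v\in\mathbb R^r$;*
- *(H2) $\rho(\mathcal A)\ge\rho_0$;*
- *(H3) $\mathcal N^{t_0}\mathbf I\preceq\nu^{t_0}\mathbf I$.*

*Let $B_l(i,j)=M_l(\varpi_li,\varpi_lj)$, where the $\varpi_l$ are independent uniform class-preserving permutations. Given the $B_l$ and the constants, a randomized polynomial-time algorithm returns $x\in[-1,1]^n$ with*

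$$\mathbb E\max_a|\langle x,\mathbf 1_{V_a}-p_a\mathbf 1\rangle|\ge cn\qquad(n\ge n_0).$$

*Here $c>0$ and $n_0$ depend only on the fixed constants.*

### 4.2 Controlling overlaps at logarithmic depth

Set $k=\lceil2\log n/\log(\rho_0^2/\nu)\rceil$ and $u_t=\|\mathcal A^t\|$. A word $\omega\in[L]^k$ is *alternating* if consecutive letters differ. For $l,l'\in[L]$ and $\alpha,\beta\in[r]$, define

$$P_{ij}=\sum_{\substack{\omega\text{ alternating}\\\omega_1=l,\ \omega_k=l'}}\ \sum_{\substack{i_0,\dots,i_k\text{ distinct}\\i_0=i,\ i_k=j}}\big[B_{\omega_1}(i_0,i_1)\cdots B_{\omega_k}(i_{k-1},i_k)\big]_{\alpha\beta}. \tag{7}$$

**Lemma 4 (Path moments without independent entries).** *Assume (H1)–(H3) and let $n$ be large. Every choice of $(l,l',\alpha,\beta)$ gives $\mathbb E\|P\|_F^2\le Cu_k^2$. For some choice and some classes $a,b$, the vector $f=\mathbf 1_{V_a}-p_a\mathbf 1$ satisfies*

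$$|\mathbb E\,f^\top P\,\mathbf 1_{V_b}|\ge cn\,u_k.$$

Appendix C gives the proof. It replaces each permutation by independent sampling plus exact corrections. Stretches of path away from corrections and collisions sum to powers of $\mathcal A$ or $\mathcal N$. Apart from one branching at each end, every irregularity costs a power of $n$.

### 4.3 Polynomial-time evaluation and rounding

*Proof of Proposition 3.* Choose $(l,l',\alpha,\beta)$ uniformly. With constant probability it is the choice in Lemma 4, and we condition on this.

Color the items independently and uniformly with $k+1$ colors. Let $D_S$ project onto items whose color lies in $S$. By inclusion–exclusion, $P$ is the mean over colorings of the $(\alpha,\beta)$ part of

$$\frac{(k+1)^{k+1}}{(k+1)!}\sum_{S\subseteq[k+1]}(-1)^{k+1-|S|}\sum_\omega D_SB_{\omega_1}D_S\cdots B_{\omega_k}D_S.$$

The word sum is computed by recursion on the last letter. Since $k=O(\log n)$, one sample takes polynomial time and has Frobenius norm $n^{O(1)}$. Also $u_k\ge\rho_0^k\ge n^{-O(1)}$. Averaging polynomially many samples therefore gives a conditionally unbiased $\widetilde P$ with $\mathbb E\|\widetilde P\|_F^2\le Cu_k^2$.

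Let $y$ be a uniformly random column of $\widetilde P$. Then $\mathbb E|f^\top y|\ge cu_k$ and $\mathbb E\|y\|^2\le Cu_k^2/n$. Put $z=\sqrt n\,y/\|y\|$, with $z=0$ if $y=0$. Cauchy–Schwarz gives

$$\mathbb E(f^\top z)^2\ge n\,\frac{(\mathbb E|f^\top y|)^2}{\mathbb E\|y\|^2}\ge c'n^2.$$

As $|f^\top z|\le n$, we get $\mathbb E|f^\top z|\ge c'n$. Clipping the coordinates of $z$ at $\pm T$ changes $f^\top z$ by at most $n/T$. Take $T=2/c'$ and output the clipped vector divided by $T$. □

### 4.4 Proofs of the recovery theorems

**Centering.** Let $\Pi=(\mathrm{Id}-\mathbf 1\mathbf 1^\top/n)\otimes\mathrm{Id}_r$. Replace each score $B$ by the matrix $M$ obtained from $\Pi B\Pi$ by deleting its diagonal blocks. The difference $B-\Pi B\Pi$ has bounded rank and norm. So it and the deleted blocks have Frobenius norm $O(1)$, and $M$ satisfies (H1). Class proportions converge, so the normalized quantities in (3) and (5) change by $o(1)$ in probability.

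**Relabeling.** Given $\sigma$, the $M_l$ are independent, and each law is invariant under class-preserving permutations. Applying independent uniform such permutations does not change their joint law. We may thus condition on $(\sigma,M_1,\dots,M_L)$ and apply Proposition 3 wherever its hypotheses hold.

*Proof of Theorem 1(2).* If $\sum_l\Lambda_l>1$, discard the views of strength zero. Scores and numbers $g_l$ as in the statement then exist, and necessarily $L\ge2$. Choose $\delta>0$ so that each gain exceeds $g_l+3\delta$.

Put $a_l=\sigma^\top M_l\sigma/n$ and $b_l=\|M_l\|_F^2/n$. These variables are bounded. For typical $\sigma$, the conditional mean of $2a_l-b_l$ is at least $g_l+2\delta$. By conditional independence, the event

$$2a_l-b_l\ge g_l+\delta\ \text{ for all }l,\qquad\Big|\sum_i\sigma_i\Big|\le n^{2/3} \tag{8}$$

has probability bounded away from zero. Work on this event.

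Let $b_l^\pm$ be the averages of the squared row norms of $M_l$ over the two classes. If $|b_l^+-b_l^-|>\delta$ for some $l$, then the vector of squared row norms, divided by $K^2$, already has overlap at least $\delta/(2K^2)-o(1)$.

Otherwise $b_l^\pm\le b_l+\delta$ for all $l$. Multiply $M_l$ by

$$\theta_l=\sqrt{g_l/(b_l+\delta)},$$

which is bounded, observable, and permutation-invariant. By (8) and the arithmetic–geometric mean inequality,

$$\theta_la_l\ge g_l,\qquad\theta_l^2b_l^\pm\le g_l. \tag{9}$$

Let $J$ be the all-ones $L\times L$ matrix and $G=\mathrm{diag}(g_l)(J-\mathrm{Id})$. The equation $\sum_lg_l/(\rho+g_l)=1$ has a root $\rho>1$. The positive vector $(g_l/(\rho+g_l))_l$ is an eigenvector of $G$ with eigenvalue $\rho$, so $\rho(G)=\rho$. Choose $\rho_0<\rho<\nu<\rho_0^2$.

The second inequality in (9) gives $(\mathcal N^t\mathbf I)_l(a)\le(G^t\mathbf 1)_l$. Hence (H3) holds for a large fixed $t_0$.

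By centering, $\mathcal A$ is within $o(1)$ of an operator that vanishes on class-independent arrays and acts as $\mathrm{diag}(\theta_la_l)(J-\mathrm{Id})$ on multiples of the class sign. Perron monotonicity and continuity of the spectral radius give (H2).

The algorithm outputs a uniformly random one of $L+1$ candidates: the $L$ row-norm vectors and the output of Proposition 3. On (8), at least one has conditional expected overlap bounded below. □

*Proof of Theorem 2.* Choose $\rho_0<\rho(\mathcal T)<\nu<\rho_0^2$.

By centering and the first limit in (5), $\mathcal A$ maps the array $f_l=Z_l\xi$ to $(\mathcal TZ)_l\,\xi+o(1)$. The operators $\mathcal A$ lie in a compact set, and every limit point with this property has $\mathcal T$ as a restriction. Thus (H2) holds with high probability.

By the second limit, $\mathcal N$ agrees with $\mathcal T$ up to $o(1)$ on class-independent arrays. So $\mathcal N^{t_0}\mathbf I\to\mathcal T^{t_0}\mathbf I$, and (H3) holds with high probability for a large fixed $t_0$. Proposition 3 applies.

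For the last assertion, consider the self-adjoint operator $\sum_l\Phi_l(\lambda+\Phi_l)^{-1}$ for $\lambda\ge1$. Its top eigenvalue exceeds one at $\lambda=1$ and tends to zero as $\lambda\to\infty$. At some $\lambda>1$ it therefore fixes a matrix $Z\ne0$. The matrices $Z_l=\Phi_l(\lambda+\Phi_l)^{-1}Z$ sum to $Z$ and satisfy $\Phi_l(Z-Z_l)=\lambda Z_l$. So $\lambda$ is an eigenvalue of $\mathcal T$. □

## 5 NON-RECOVERY

*Proof of Theorem 1(1).* Let $\mathbb Q_l$ be the marginal law of $Y_l$, and let $\mathcal L_l(\sigma)$ be the density with respect to $\mathbb Q_l$ of its law given $\sigma$. Define

$$\mathcal K_l(\sigma,\sigma')=\mathbb E_{\mathbb Q_l}\big[\mathcal L_l(\sigma)w_l(\sigma,Y_l)\,\mathcal L_l(\sigma')w_l(\sigma',Y_l)\big].$$

By exchangeability, $\mathcal K_l$ is constant on permutation orbits of pairs. Let $\mathcal B=\{\sigma:|\sum_i\sigma_i|\le n^{2/3}\}$. By Stirling's formula, an orbit in $\mathcal B^2$ with overlap $x$ has probability $e^{-n\Psi(x)+o(n)}$ under independent uniform labels. This probability times $\mathcal K_l$ is at most the left side of (4). Hence, uniformly on $\mathcal B^2$,

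$$\mathcal K_l(\sigma,\sigma')\le\exp\{s_ln\Psi(R)+o(n)\}. \tag{10}$$

The joint observation has density $Z=\mathbb E_\sigma\prod_l\mathcal L_l(\sigma)$ with respect to $\bigotimes_l\mathbb Q_l$. Therefore $\mathbb P(Z<e^{-\sqrt n})\le e^{-\sqrt n}$, and the weight

$$W(\sigma)=\mathbf 1\{\sigma\in\mathcal B,\ Z\ge e^{-\sqrt n}\}\prod_lw_l(\sigma,Y_l)$$

has mean tending to one. For two samples from the joint posterior and any $\varepsilon>0$, (10) gives

$$
\begin{aligned}
\mathbb E\big[W(\sigma)W(\sigma')\mathbf 1\{|R|\ge\varepsilon\}\big]
&\le e^{\sqrt n}\,4^{-n}\sum_{\substack{\sigma,\sigma'\in\mathcal B\\|R|\ge\varepsilon}}\prod_l\mathcal K_l(\sigma,\sigma')\\
&\le\exp\Big\{-\Big(1-\sum_ls_l\Big)n\Psi(\varepsilon)+o(n)\Big\}.
\end{aligned}
$$

Thus $\mathbb ER^2\to0$. With $\Gamma$ now the joint posterior correlation matrix, every estimator satisfies

$$\mathbb E\langle x,\sigma\rangle^2=\mathbb E\,x^\top\Gamma x\le n\,\mathbb E\|\Gamma\|_F\le n^2\sqrt{\mathbb ER^2}=o(n^2).\qquad\square$$

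## 6 WORKED ILLUSTRATIONS

Table 1 lists five views. Throughout, $m/n\to\gamma\in(0,\infty)$.

*Table 1: Contributions to the boundary (2).*

| View | Observation | Value |
|---|---|---|
| Sparse graph | Edges with probability $d(1+s\sigma_i\sigma_j)/n$ | $ds^2$ |
| Latent features | Incidences with probability $d(1+s\sigma_i\tau_\mu)/m$, for $m$ hidden uniform signs $\tau_\mu$ | $d^2s^4/\gamma$ |
| Chain | A random ordering, with each consecutive product $\sigma_i\sigma_j$ reported independently at correlation $\theta$ | $2\theta^2/(1+\theta^2)$ |
| Perceptron | Standard Gaussian $F_i\in\mathbb R^m$, where $\sigma_i=\mathrm{sign}\langle F_i,u\rangle$ for a hidden standard Gaussian $u$ | $4/(4+\pi^2\gamma)$ |
| Covariates | $\sqrt{\mu/n}\,\sigma u^\top+Z\in\mathbb R^{n\times m}$, with $u,Z$ standard Gaussian | $\mu^2\gamma$ |

For $\eta\in(0,1]$, let $Y^\eta$ be the view $Y$ applied to the noisy labels $\sigma_i\zeta_i$, where the $\zeta_i$ are independent hidden signs of mean $\eta$.

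**Theorem 5 (Exact views).**

1. *Each of the first four views in Table 1 is exact with the listed strength whenever that value is below one. Polynomial-time scores approach this strength.*
2. *If $Y$ is exact with susceptibility $\chi$, then $Y^\eta$ is exact with susceptibility $1+\eta^4(\chi-1)$.*
3. *Let $Y$ be any view with $1<\chi<\infty$. Suppose that for some weights as in (4), some constant $D$, and all sufficiently small fixed $|t|$,*

$$\mathbb E\Big[w(\sigma,Y)w(\sigma',Y)\prod_i(1+t\sigma_i\sigma_i')\Big]\le\exp\Big\{n\Big(\frac{\chi-1}2t^2+Dt^4\Big)+o(n)\Big\}. \tag{11}$$

*Then $Y^\eta$ is exact, with susceptibility $1+\eta^4(\chi-1)$, for all sufficiently small $\eta$.*

Condition (11) only asks for a fourth-order remainder after the natural quadratic term. For example, it holds for any fixed channel that is invariant under a global sign flip and is applied independently to disjoint blocks of fixed size. In that case the left side, with $w=1$, is a power of an even polynomial in $t$.

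**Corollary 6.** *Take finitely many conditionally independent views from Table 1, each with value below one. Any view of the first four kinds may have its own label noise $\eta$, which changes its value $\Lambda$ to*

$$\frac{\eta^4\Lambda}{1-(1-\eta^4)\Lambda}.$$

*Weak recovery is possible in polynomial time if the values sum to more than one, and impossible if they sum to less than one.*

Appendix B proves both statements. For individually subcritical views, the corollary contains the noncritical recovery thresholds of Lu & Sen (2023), Gong et al. (2026), and Anonymous (2027). A graph with a perceptron gives the boundary predicted by Duranthon & Zdeborová (2023).

**A view without a formula.** Place the items on a torus of fixed dimension and report a noisy product on each lattice edge. For items within distance $T$, predict $\sigma_i\sigma_j$ by its conditional mean given the reports within distance $T$ of the pair. This is an efficient score. By martingale convergence, its gain tends to $\chi_\infty-1$ as $T\to\infty$, where $\chi_\infty$ is the sum (1) on the infinite lattice. So any second view of strength above $1/\chi_\infty$ permits recovery, although the lattice model is not solved.

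**Several communities.** Consider a graph with edge probabilities $d(1+\xi_i^\top\Theta\xi_j)/n$, where $\Theta$ is symmetric and $d\|\Theta\|^2<1$. The path score of Appendix B.2, with $\Theta$ in place of $s$, is calibrated. Its strength operator tends to $Z\mapsto d\,\Theta Z\Theta$ as the truncation is removed. These operators add across layers even when the matrices $\Theta$ do not commute. In the symmetric $q$-community JSBM both correlation matrices are scalar. Two subcritical relations therefore permit efficient recovery for every $q$ when $d_As_A^2+d_F^2s_F^4/\gamma>1$.

## 7 CONCLUSION

Conditional independence and exchangeability suffice for weak sources to add up. Each contributes $1-1/\chi$, and pair predictions are all that a fusion algorithm needs. For exact views, the resulting boundary is also the information-theoretic limit. We have not treated equality in (2), hypothesis testing, or a converse for more than two communities. A full description of the exact views and a fusion algorithm with a small polynomial exponent also remain open.

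## A NOTATION

Write $\mathrm{lc}(h)=\log\cosh h$, and let $w,w'$ denote the weights at the two posterior samples. In Appendix C, the constants $C,c$ and all error terms depend only on the constants of Proposition 3. The vertex degree in a multigraph counts multiple edges, and counts a loop twice.

## B SECOND MOMENTS AND EXACT VIEWS

### B.1 Three criteria

**Exponential moments.** For $\chi\ge1$, a view is $(1-1/\chi)$-tame if and only if some admissible weights satisfy, for each fixed $h\in\mathbb R$,

$$\mathbb E\big[ww'e^{h\langle\sigma,\sigma'\rangle}\big]\le\exp\{n\,\mathrm{lc}(\chi h)/\chi+o(n)\}. \tag{12}$$

Indeed, $\Psi/\chi$ and $\mathrm{lc}(\chi\,\cdot)/\chi$ are Legendre transforms of each other. One direction sums (4) over the $n+1$ overlaps. The other is Chernoff's bound, using finitely many $h$ to approximate $\Psi$ uniformly.

**A reference law.** Let $\mathcal L(\sigma)$ be the likelihood ratio with respect to any permutation-invariant law $\mathbb Q$. Suppose that, uniformly in $\sigma,\sigma'$,

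$$\mathbb E_{\mathbb Q}[\mathcal L(\sigma)\mathcal L(\sigma')ww']\le\exp\{snR^2/2+o(n)\}. \tag{13}$$

Then the view is $s$-tame. To see this, multiply $w$ by $\mathbf 1\{\mathbb E_\sigma\mathcal L(\sigma)\ge e^{-\sqrt n}\}$ as in Section 5, and use $\Psi(x)\ge x^2/2$.

**Identifying the strength.** An $s$-tame view has $\Lambda\le s$. Otherwise add a sparse graph whose value in Table 1 lies in $(1-\Lambda,1-s)$. The first two computations below show that this graph is tame at its value and has at least that strength. Both parts of Theorem 1 would apply, a contradiction. To prove exactness, it therefore suffices to give a tameness bound and scores that match it.

### B.2 The views in Table 1

**Sparse graphs and latent features.** Take $\mathbb Q$ to be the model with $s=0$, and take $w=1$. For the graph, the left side of (13) is

$$\prod_{i<j}\Big(1+\frac{ds^2}{n-d}\sigma_i\sigma_i'\sigma_j\sigma_j'\Big)\le\exp\{ds^2nR^2/2+O(1)\}.$$

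For latent features, put $c_n=ds^2/(m-d)$. Averaging over the feature signs bounds it by

$$\cosh(c_nnR)^m\le\exp\{(d^2s^4/\gamma)\,nR^2/2+o(n)\}.$$

For a score, delete the edges at vertices of degree above $D$. Put $B_{ij}=s^{\mathrm{dist}(i,j)}$ for distinct items at distance at most $T$ in the remaining graph, and $B_{ij}=0$ otherwise. Its norm is bounded in terms of $D$ and $T$.

The labeled graph converges locally in probability to a broadcast process on a Poisson tree whose shape is independent of the labels. On that tree, two labels at distance $t$ have correlation $s^t$. Hence $\sigma^\top B\sigma/n$ and $\|B\|_F^2/n$ converge in probability to the same constant. Letting $D$ and then $T$ grow, this constant tends to $\sum_{t\ge1}\Lambda^t$, with $\Lambda$ the value in the table. This matches the tameness bound.

**Chain.** Here $|\Gamma_{ij}|=|\theta|^{\mathrm{dist}(i,j)}$. So $\Gamma-\mathrm{Id}$ is a score of gain $\chi-1$, where $\chi=(1+\theta^2)/(1-\theta^2)$. The products $\sigma_i\sigma_i'$ form a Markov chain of correlation $\theta^2$. Its $2\times2$ transfer matrix shows that the limiting normalized log-moment generating function has derivative

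$$\frac{\chi\sinh h}{\sqrt{1+\chi^2\sinh^2h}}\le\tanh(\chi h)\qquad(h\ge0).$$

The inequality follows from $\chi\sinh h\le\sinh\chi h$. Integration and symmetry give (12).

**Perceptron.** Put $g=4/(\pi^2\gamma)$. Take $B_{ij}=2\langle F_i,F_j\rangle/(\pi m)$ off the diagonal, replacing $B$ by zero if its norm exceeds a large constant. Since $\sigma_iF_i$ has mean $\sqrt{2/\pi}\,u/\|u\|$ given $u$, both $\sigma^\top B\sigma/n$ and $\|B\|_F^2/n$ tend to $g$ in probability.

The two posterior samples use independent vectors $u,u'$. Write the cosine of their angle as $\sin(\pi z/2)$. Given $u,u'$, the products $\sigma_i\sigma_i'$ are independent with mean $z$. The cosine has density proportional to $(1-x^2)^{(m-3)/2}$. By Laplace's method, the limiting normalized log-moment generating function is

$$\phi(h)=\max_{|z|<1}\big\{\log(\cosh h+z\sinh h)+\gamma\log\cos(\pi z/2)\big\}.$$

For $h\ge0$, the unique maximizer is nonnegative and satisfies

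$$\operatorname{atanh}z\le\frac2\pi\tan\frac{\pi z}2=\frac{g\tanh h}{1+z\tanh h}\le gh.$$

The first inequality follows by differentiating and using $\sin(\pi z/2)\ge z$. Thus $\phi'(h)=\tanh(h+\operatorname{atanh}z)\le\tanh((1+g)h)$, which gives (12). This completes Theorem 5(1).

**Covariates.** Let $\mathbb Q$ be pure noise and $w=\mathbb P(\|u\|^2\le m+m^{2/3}\mid\sigma,Y)$. The left side of (13) is at most

$$\mathbb E\big[e^{\mu R\langle u,u'\rangle};\ \|u\|^2\le m+m^{2/3}\big]\le e^{\mu^2R^2(m+m^{2/3})/2}.$$

So the view is $\mu^2\gamma$-tame.

For recovery, divide its columns into $N$ nearly equal groups. These are conditionally independent views. For a group $Y'$, use the off-diagonal part of $(\mu/n)Y'Y'^\top$, again set to zero if its norm is too large. Both $\sigma^\top B\sigma/n$ and $\|B\|_F^2/n$ tend to $\mu^2\gamma/N$. The strengths of the groups therefore sum to at least $\mu^2\gamma/(1+\mu^2\gamma/N)$, which tends to $\mu^2\gamma$.

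### B.3 Label noise

Put $\kappa=\eta^2$ and $\widetilde\sigma_i=\sigma_i\zeta_i$. The signs $\zeta_i$ are independent of $(\widetilde\sigma,Y)$. For any score, a variance calculation gives $\sigma^\top B\sigma=\kappa\,\widetilde\sigma^\top B\widetilde\sigma+O(\sqrt n)$ in $L^2$. Hence $\kappa B$ has gain at least $\kappa^2\,\mathrm{gain}(B)$ for $Y^\eta$. It remains to prove (12) with $\chi'=1+\kappa^2(\chi-1)$.

Use the weights $\mathbb E[w(\widetilde\sigma,Y)\mid\sigma,Y]$. Averaging over the two independent noise vectors shows that the left side of (11) for $Y^\eta$ at $t$ equals that for $Y$ at $\kappa t$. Also $e^{hx}=(1+tx)\cosh h$ for $x=\pm1$ and $t=\tanh h$. The bounds below are even in $h$, so take $h\ge0$.

*Proof of Theorem 5(2).* By (12) for $Y$, the exponent for $Y^\eta$ is at most

$$\phi(h)=\mathrm{lc}(h)-\mathrm{lc}(y)+\mathrm{lc}(\chi y)/\chi,\qquad\tanh y=\kappa t.$$

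With $z=\tanh((\chi-1)y)$, differentiation gives

$$\phi'(h)=\frac{t+\kappa z}{1+\kappa tz}=\tanh\big(h+\operatorname{atanh}(\kappa z)\big).$$

Convexity of $\operatorname{atanh}$ gives $y\le\kappa h$ and $\operatorname{atanh}(\kappa z)\le\kappa(\chi-1)y$. So $\phi'(h)\le\tanh(\chi'h)$, and integration proves (12). □

*Proof of Theorem 5(3).* Put $g=\chi'-1$. For small $\eta$ we have $g\le1/20$ and $D\kappa^4\le g/20$, and (11) applies at $\kappa t$ for all $|t|\le1$. The exponent for $Y^\eta$ is then at most $\mathrm{lc}(h)+gt^2/2+gt^4/20$. On the other hand,

$$\frac{\mathrm{lc}(\chi'h)}{\chi'}-\mathrm{lc}(h)=\int_0^g\frac{\Psi(\tanh((1+y)h))}{(1+y)^2}\,dy.$$

For $0\le y\le1$, the addition formula shows that $\tanh((1+y)h)$ is at least both $t$ and $(1+y)t/(1+yt^2)$. Using $\Psi(x)\ge x^2/2+x^4/12$, the integral is at least

$$\frac{gt^2}2+\Big(\frac g{12(1+g)}-\frac{g^2}2\Big)t^4\ge\frac{gt^2}2+\frac{gt^4}{20}.$$

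This proves (12). □

Corollary 6 now follows from Theorem 1, because all the scores used for Table 1 are computable in polynomial time.

## C SELF-AVOIDING PATHS UNDER RANDOM RELABELING

This appendix proves Lemma 4.

### C.1 Growth of the transfer operators

Write $\rho=\rho(\mathcal A)$ and fix $\lambda\in(\sqrt\nu,\rho_0)$. The matrix $\mathcal A$ has fixed dimension and bounded norm. We claim that

$$\rho^t\le u_t\le Ct^C\rho^t\quad(t\ge1),\qquad u_t\le C\lambda^{t-k}u_k\quad(0\le t\le k). \tag{14}$$

The first pair of bounds follows from Schur triangularization.

For the last, choose by pigeonhole a radius $\mu\in(\lambda,\rho_0)$ at distance at least $c$ from the modulus of every eigenvalue. By Cramer's rule, the resolvent is bounded on $|z|=\mu$. Contour integration gives $\|\mathcal A^t\Pi_{\rm in}\|\le C\mu^t$ and $\|\mathcal A^{-s}\Pi_{\rm out}\|\le C\mu^{-s}$ for the spectral projections inside and outside this circle. The inverse is taken on the range of $\Pi_{\rm out}$. Hence $u_t\le C\mu^t+C\mu^{t-k}u_k$. Since $u_k\ge\mu^k$, the claim follows.

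For a word $\omega$ of length $t$ and classes $c_0,\dots,c_t$, draw all $x_s\in V_{c_{s-1}}$ and $y_s\in V_{c_s}$ independently and uniformly. Put $X=M_{\omega_1}(x_1,y_1)\cdots M_{\omega_t}(x_t,y_t)$, and define

$$U_t^{ll'}(a,b)=n^t\sum_\omega\sum_{c_1,\dots,c_{t-1}}p_{c_1}\cdots p_{c_{t-1}}\,\mathbb EX.$$

Here $c_0=a$, $c_t=b$, and $\omega$ is alternating with first letter $l$ and last letter $l'$. Define $N_t^{ll'}(a,b)$ in the same way, with $\mathbb E\|X\|_F^2$ in place of $\mathbb EX$.

Expanding (6) shows that the matrices $p_bU_t^{ll'}(a,b)$ are the blocks of $\mathcal A^t(J-\mathrm{Id})^{-1}$, where $J-\mathrm{Id}$ acts on the view index. It also shows that $p_bN_t^{ll'}(a,b)\le\operatorname{tr}(\mathcal N^t\mathbf I)_l(a)$. The map $\mathcal N$ preserves the semidefinite order and satisfies $\mathcal N\mathbf I\preceq LK^2\mathbf I$. Together with (H3), this gives

$$cu_t\le\max_{l,l',a,b}\|U_t^{ll'}(a,b)\|\le Cu_t,\qquad N_t^{ll'}(a,b)\le C\nu^t. \tag{15}$$

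### C.2 Diagrams and an exact expansion

A *diagram* for the first moment is a path with $k$ edges, labeled by an alternating word. A diagram for the second moment consists of two such paths. Their initial vertices are identified, as are their final vertices, and their interior vertices are identified along an arbitrary partial matching. Parallel edges are kept.

The sums $\sum_{i\in V_a,j\in V_b}P_{ij}$ and $\sum_{ij}P_{ij}^2$ are sums over diagrams and over injections $\varphi$ of the diagram's vertex set $W$ into $[n]$. In the first sum, the endpoint classes are prescribed.

*Layer* $l$ consists of the edges with letter $l$ and their endpoints $W_l$. Each path contributes a matching to a layer. So every component of a layer is a path or an even cycle, where a double edge counts as a cycle. Let $d(v)$ be the number of layers containing $v$. Interior vertices have $d(v)\ge2$.

Order $W$ by position on the first path, followed by position on the second. For a class assignment $c:W\to[q]$, put $\epsilon_{uv}=\mathbf 1\{c_u=c_v\}/|V_{c_v}|$. The number of injections $\varphi$ with these classes is exactly

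$$n^{|W|}\prod_{v\in W}p_{c_v}\ \prod_{v\in W}\Big(1-\sum_{u<v}\epsilon_{uv}\Big). \tag{16}$$

The maps $\psi_l=\varpi_l\circ\varphi|_{W_l}$ are independent uniform class-respecting injections. Compare $\psi_l$ with independent uniform choices $\psi_l(v)\in V_{c_v}$. Its density relative to them is

$$\prod_{v\in W_l}\frac{1-\sum_{u<v,\,u\in W_l}\mathbf 1\{\psi_l(u)=\psi_l(v)\}}{1-\sum_{u<v,\,u\in W_l}\epsilon_{uv}}. \tag{17}$$

The numerator is the indicator of injectivity, since the first repeated value makes one factor zero.

Expand (16) and (17), writing the denominators as geometric series. These converge absolutely because $k=o(n)$. Call a factor $\epsilon_{uv}$ a *soft link*, and a factor $\mathbf 1\{\psi_l(u)=\psi_l(v)\}$ a *hard link* in layer $l$. In each layer, a vertex has at most one hard link to an earlier vertex.

Each resulting *term* is $\pm n^{|W|}$ times an expectation of matrix entries and links. In this expectation the classes are i.i.d. with law $(p_a)$, and all $\psi_l(v)$ are independent given the classes.

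### C.3 Clusters and vertex loss

A *cluster* is a connected component of one layer together with its hard links. Given the classes, different clusters involve independent variables. A two-vertex cluster with a hard link contains a diagonal block and vanishes, so we discard such terms. Every remaining two-vertex cluster is a single or a double edge. We call these *plain*.

We use the following result.

**Graph-sum bound** (Mingo & Speicher, 2012, Theorem 6). *Let a connected directed multigraph, possibly with loops, carry an $n\times n$ matrix $T_e$ on each edge. Contract its two-edge-connected components to obtain a tree with $\ell$ vertices of degree one. Then*

$$\Big|\sum_{\psi}\prod_{e=(u,v)}T_e(\psi(u),\psi(v))\Big|\le n^{\max\{1,\ell/2\}}\prod_e\|T_e\|,$$

*where $\psi$ ranges over all maps from its vertices to $[n]$.*

Let a cluster $H$ have $v(H)$ vertices and contain $\kappa(H)$ components of its layer. Identify its hard-linked vertices, and let $\mathfrak r(H)=\max\{1,\ell/2\}$ for this quotient. Fix the classes and the coordinate indices in $[r]$. Restricting to classes only multiplies the edge matrices by projections. The expectation of the cluster is therefore at most

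$$C^{v(H)}n^{\mathfrak r(H)-v(H)} \tag{18}$$

in absolute value.

**Lemma 7 (Cluster loss).** *Every cluster has $\mathfrak r(H)\le\kappa(H)$. If equality holds and $\kappa(H)\ge2$, each of its layer components has at least three vertices. If $v(H)\ge3$, then $\mathfrak r(H)-v(H)/2\le-v(H)/18$.*

*Proof.* Exactly one edge leaves each leaf component of the quotient, so each leaf component contains a vertex of odd degree. Such a vertex contains an endpoint of one of the original path components. Thus $\ell\le2\kappa$, and $\mathfrak r\le\kappa$.

If $\ell=2\kappa\ge4$, all components are paths, and their endpoints lie in distinct leaves. A component consisting of one edge would join two leaves directly. This is impossible in a tree with at least four leaves.

Connecting $\kappa$ components takes at least $\kappa-1$ identifications, so $\ell\le v-\kappa+1$. Combined with $\ell\le2\kappa$, this gives $3\ell\le2v+2$. Hence $\mathfrak r-v/2\le-(v-2)/6$, which is at most $-v/18$ for $v\ge3$. □

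### C.4 Skeleton summation

*Mark* the following vertices of a term:

- the two endpoints;
- every vertex with $d(v)\ge3$;
- every vertex of a non-plain cluster;
- both ends of every soft link.

Let $m$ be the number of marked vertices and $h$ the number of soft links. Cutting the paths at the marked vertices gives at most $2m$ *segments*.

An unmarked vertex lies in exactly two clusters, both plain. If it belongs to one path, both are single edges. If it belongs to both paths, each path uses both layers there, so both are double edges. Consequently every segment is of one of three kinds:

- an edge of a non-plain cluster;
- a *single run* of plain single edges;
- a *double run*, traversed by both paths in the same or opposite directions.

The *skeleton* of a term records the positions of each marked vertex on the paths, the letters of the edges at marked vertices, all links, and which segments are paired as double runs. A marked vertex has $O(k^2)$ possible positions, at most four incident edges, and at most four hard links to earlier vertices. A soft link has $O(k^2)$ choices. So there are at most

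$$(Ck)^{C(m+h)} \tag{19}$$

skeletons with given $m$ and $h$.

The terms with a given skeleton differ only in the interior letters of the runs. These letters are free subject to alternation, and common to the two copies of a double run. Changing them affects neither the marked set nor the sign. The links stay admissible, because they involve only marked vertices, whose layers are fixed.

Fix the classes and coordinate indices at marked vertices, in at most $C^m$ ways. Sum over the letters, classes, and indices inside the runs *before* taking absolute values. A single run of length $t$ gives $n^{-t}$ times an entry of some $U_t^{ll'}(a,b)$. A double run, in either direction, gives a weighted mean of products of two entries of $X$. Its absolute value is at most $n^{-t}N_t^{ll'}(a,b)$.

By (15) and (18), the total contribution of a skeleton is at most

$$C^{m+h}\,n^e\prod_{\text{single runs}}u_t\prod_{\text{double runs}}\nu^t \tag{20}$$

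in absolute value. Here $t$ is the length of the run, and $e=|W|+\sum_H(\mathfrak r(H)-v(H))-h$. The sum includes plain clusters, for which $\mathfrak r=1$ and $v=2$. Since $\sum_Hv(H)=\sum_vd(v)$,

$$\boxed{\ e=\sum_{v\in W}\Big(1-\frac{d(v)}2\Big)+\sum_H\Big(\mathfrak r(H)-\frac{v(H)}2\Big)-h.\ } \tag{21}$$

The exponent $e$ is a multiple of $1/2$. Only the two endpoints can contribute positively, each by at most $1/2$. Lemma 7 and the definition of marking give

$$e\le2-(m+h)/18. \tag{22}$$

At most $2m$ edges lie outside runs, and $\nu<\rho^2$. By (14), the product over runs in (20) is at most $(Ck)^{Cm}u_k$ for one path, and $(Ck)^{Cm}u_k^2$ for two. Finally, since $k=O(\log n)$,

$$\sum_{m,h\ge0}(Ck)^{C(m+h)}\,n^{-(m+h)/180}=O(1). \tag{23}$$

### C.5 First moment

For one path with endpoint classes $a,b$, the terms without links sum exactly to $np_ap_b[U_k^{ll'}(a,b)]_{\alpha\beta}$.

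Every other nonzero term has a soft link or a non-plain cluster, so $e\le1/2$. Averaging this bound and (22) with weights $9/10$ and $1/10$ gives $e\le3/4-(m+h)/180$. By (19), (20), and (23),

$$\mathbb E\,\mathbf 1_{V_a}^\top P\,\mathbf 1_{V_b}=np_ap_b[U_k^{ll'}(a,b)]_{\alpha\beta}+O(n^{3/4}u_k).$$

By (15), some entry of $U_k$ has size at least $cu_k$. The centering condition in (H1) gives $\sum_ap_aU_1^{ll}(a,b)=O(n^{-1/2})$. Separating the first step of the word and using (14), we get

$$\sum_ap_aU_k^{ll'}(a,b)=O(n^{-1/2}u_{k-1})=o(u_k).$$

So replacing $\mathbf 1_{V_a}$ by $\mathbf 1_{V_a}-p_a\mathbf 1$ changes the mean by $o(nu_k)$. This proves the first-moment claim of Lemma 4.

### C.6 Path-pair second moment

**Coincident paths.** Suppose the two paths have the same vertices and letters in the same order. Then all runs are double. By (19), (20), (22), and (23), these terms total at most $Cn^2\nu^k$. Our choice of $k$ makes this at most $C\rho_0^{2k}\le Cu_k^2$.

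**Other pairs have $e\le0$.** Let $t_1$ and $t_2$ be the lengths of the longest common prefix and suffix, where both vertices and letters must agree. Then $t_1+t_2<k$. Let $z_1$ and $z_2$ be the shared vertices at positions $t_1$ and $k-t_2$.

If the two edges leaving $z_1$ have the same letter, they lead to different vertices. Call this pair of edges a *fork*. In that case the set consisting of the initial vertex and $z_1$ contributes $1/2$ to the first sum in (21).

If the letters differ, that set contributes zero. Indeed, either $t_1=0$ and $d(z_1)=2$, or the initial vertex has $d=1$ and $z_1$ has $d=3$. The same statements hold for the edges entering $z_2$ and the final vertex.

By Lemma 7, the second sum in (21) is at most $\sum_{H_0}(1-v(H_0)/2)$, taken over the components $H_0$ of the layers without their links. A component containing one fork has at least three vertices and contributes at most $-1/2$.

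A component containing both forks has at least four vertices and contributes at most $-1$. These vertices are $z_1$, its two successors, and $z_2$. To see that $z_2$ is not a successor, note that it has the same position on both paths, so it would be both successors.

Thus each fork's contribution is cancelled. All other contributions are nonpositive, so $e\le0$.

**Skeletons with $e\le-1/2$.** Averaging with (22) as before gives $e\le-1/4-(m+h)/180$. These skeletons total $O(n^{-1/4}u_k^2)$.

**Skeletons with $e=0$.** Every inequality used to prove $e\le0$ must now be an equality. This has three consequences.

1. There are no soft links, and only $z_1,z_2$ can have $d\ge3$.
2. The only layer components with more than two vertices are those containing forks. They have three vertices for one fork and four vertices for two. Components are paths or even cycles, so all their edges are fork edges.
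3. Every cluster has $\mathfrak r(H)=\kappa(H)$. By Lemma 7, every non-plain cluster is a union of fork components.

A marked vertex other than $z_1$, $z_2$, and the endpoints therefore lies in a fork component and has $d=2$. Any path through it uses both of its layers, and hence uses a fork edge there. All marked positions on both paths thus belong to

$$\{0,\ t_1,\ t_1+1,\ k-t_2-1,\ k-t_2,\ k\}.$$

So $m=O(1)$, and there are $O(1)$ such skeletons for each pair $(t_1,t_2)$.

The common prefix and suffix contribute $\nu^{t_1+t_2}$ to (20). Between $z_1$ and $z_2$, each path has one segment of length at least $k-t_1-t_2-2$, and at most two others, each of length one. Since $\nu^t\le u_t^2$, a segment of length $t$ contributes at most $Cu_t$ per path, whatever its kind. By (14), these skeletons total at most

$$C\sum_{t_1,t_2\ge0}\nu^{t_1+t_2}\big(\lambda^{-t_1-t_2}u_k\big)^2\le C'u_k^2,$$

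because $\nu<\lambda^2$.

Adding the coincident terms and these two families of skeletons gives $\mathbb E\|P\|_F^2\le Cu_k^2$. This completes the proof of Lemma 4. □
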